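# A short proof of equilibrium existence in general sum games with joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Singh and Lisser studied concave $n$-player games in which each player faces a feasible linear joint chance constraint with independent normal rows. They proved that a Nash equilibrium exists at probability levels of at least $F(1)\approx 0.84$, where $F$ is the standard normal distribution function. Their theorem assumes that means and covariances are non-negative, that each payoff is non-increasing in the player's own strategy, and that the positive, compact, convex strategy sets stay convex under the logarithm. We prove it directly from the arithmetic–geometric mean inequality, with no reformulation of the constraint and no auxiliary variables. We also give a short proof of their theorem for higher probability levels.

*Keywords:* Chance-constrained game; Nash equilibrium; Normal distribution; Geometric mean

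## 1. Introduction

Every finite game has an equilibrium in mixed strategies, as Nash [7] showed. His fixed point argument extends to compact convex strategy sets and continuous payoffs that are concave in each player's own strategy [13]. Games with random data have been modeled in several ways. Ravat and Shanbhag [12] worked with expected costs and expected value constraints. Singh et al. [14] defined the payoffs through chance constraints.

Peng, Singh and Lisser [10] placed the randomness in the strategy sets: each player must satisfy a linear system with independent normal rows with a prescribed probability. The difficulty is that the resulting feasible sets need not be convex. They are convex at high enough probability levels, by a theorem of Henrion and Strugarek [3], and this gives a first existence result [10, Theorem 3.4]. The main result [10, Theorem 3.14] reaches the level $F(1)$, independently of the data. It requires non-negative means and covariances, non-increasing payoffs, and strategy sets with convex logarithmic images.

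The proof in [10] distributes the probability level $\alpha$ among the rows with auxiliary variables $z_k$, following Cheng and Lisser [1]. It passes to logarithmic coordinates as in [5], proves that $\log F^{-1}(\alpha^{z_k})$ is convex, and deduces by composition rules that the enlarged feasible set is convex. It then finds a fixed point in the enlarged space. Extensions to elliptical distributions and their mixtures [11], dependent rows [8], and normal mean–variance mixtures [9] also go through a reformulation of the chance constraint.

In this paper, we prove [10, Theorem 3.14] under its original hypotheses without any such reformulation. We check directly that a weighted geometric mean of two feasible strategies is feasible. This takes the weighted arithmetic–geometric mean (AM–GM) inequality, the triangle inequality, and the sign of one second derivative. The auxiliary variables, the quantile function, the matrix square roots and the enlarged game all disappear. The complete argument consists of Lemma 3.2 and Theorem 3.3, and it quotes only the classical existence theorem for concave games.

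Several ingredients are borrowed. The logarithmic coordinates and the concavity of the payoffs in them come from [10]. The concavity of $z\mapsto F(e^z)$ is the inverse-function form of the convexity of $\log F^{-1}$ proved there; see also [4, Proposition 8]. Treating a product of probabilities one factor at a time goes back to [6] and is the method of [3]. The use of AM–GM is standard in geometric programming [2]. Our contribution is the short route that joins these ingredients, namely (3.3) and (3.4) below.

Section 2 describes the game. Section 3 proves the main theorem, examines its hypotheses, and then recovers [10, Theorem 3.4]. The Appendix is needed only for that last result.

## 2. The model

Let $I=\{1,\dots,n\}$ index the players. Player $i$ has a compact convex strategy set $X^i$ contained in the positive orthant $\mathbb R^{m_i}_{++}$, and a real payoff function $u_i$ on $X=\prod_{i\in I}X^i$. We write a profile as $x=(x^i,x^{-i})$, with $x^{-i}\in X^{-i}=\prod_{j\ne i}X^j$. Inequalities, products, powers, logarithms and exponentials of vectors are taken componentwise.

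Player $i$ also has a vector $b^i\in\mathbb R^{K_i}$, a probability level $\alpha_i$, and a random $K_i\times m_i$ matrix $A^i$. Throughout the paper, the rows of $A^i$ are independent, and the $k$th row has distribution $\mathcal N(\mu^i_k,\Sigma^i_k)$ with $\Sigma^i_k$ positive definite. The player's feasible strategies form the set

$$S^i_{\alpha_i}=\left\{x^i\in X^i \mid \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\right\}.$$

As in [10], these sets are assumed to be non-empty. A Nash equilibrium at $\alpha=(\alpha_i)_{i\in I}$ is a profile $x^*\in\prod_{i\in I}S^i_{\alpha_i}$ in which every $x^{i*}$ maximizes $u_i(\cdot,x^{-i*})$ over $S^i_{\alpha_i}$.

**Assumption 2.1.** Each $u_i$ is continuous on $X$, and is concave in $x^i$ for every fixed $x^{-i}\in X^{-i}$.

We use the following classical consequence of Kakutani's fixed point theorem.

**Theorem 2.2** (see [13, Theorem 1]). *Let $T^1,\dots,T^n$ be non-empty compact convex subsets of Euclidean spaces. For each $i$, let $v_i:\prod_jT^j\to\mathbb R$ be continuous, and concave in its $i$th argument. Then the game with strategy sets $T^i$ and payoffs $v_i$ has a Nash equilibrium.*

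## 3. Existence of Nash equilibrium

When a single player $i$ is under discussion, we omit the index $i$ from that player's strategies and constraint data. For $x\in X^i$ and $k=1,\dots,K$, put

$$\sigma_k(x)=\sqrt{x^T\Sigma_kx},\qquad t_k(x)=\frac{b_k-\mu_k^Tx}{\sigma_k(x)}.$$

The first formula defines a norm $\sigma_k$ on $\mathbb R^m$. The components of $Ax$ are independent normal variables with means $\mu_k^Tx$ and standard deviations $\sigma_k(x)>0$, so

$$\mathbb P\{Ax\le b\}=\prod_{k=1}^K F(t_k(x)). \tag{3.1}$$

This function is continuous on $X^i$, and therefore $S^i_{\alpha_i}$ is compact. Since no factor exceeds $1$,

$$F(t_k(x))\ge\alpha_i\quad\text{for all }x\in S^i_{\alpha_i}\text{ and all }k. \tag{3.2}$$

**Assumption 3.1.** For every $i\in I$:

1. the set $\log X^i$ is convex;
2. $u_i$ is non-increasing in $x^i$ for every fixed $x^{-i}\in X^{-i}$;
3. every $\mu^i_k$ and every $\Sigma^i_k$ has non-negative entries.

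Condition 1 is the standing hypothesis that [10] imposes just before its Example 3.5 and uses in its Lemma 3.13. Conditions 2 and 3 are Assumptions 3.9 and 3.10 of [10].

**Lemma 3.2.** *If conditions 1 and 3 of Assumption 3.1 hold and $\alpha_i\ge F(1)$, then $\log S^i_{\alpha_i}$ is convex.*

**Proof.** Let $x,\bar x\in S^i_{\alpha_i}$ and $\lambda\in[0,1]$. The point $w=x^\lambda\bar x^{1-\lambda}$ lies in $X^i$ by condition 1. We must show that it satisfies the chance constraint.

Fix $k$, and put $t=t_k(x)$, $\bar t=t_k(\bar x)$. Both are at least $1$ by (3.2). With $r=t^\lambda\bar t^{\,1-\lambda}$, AM–GM in each coordinate gives

$$w\le\lambda x+(1-\lambda)\bar x,\qquad rw\le\lambda\,tx+(1-\lambda)\,\bar t\bar x. \tag{3.3}$$

By condition 3, both $x\mapsto\mu_k^Tx$ and the norm $\sigma_k$ are non-decreasing on the positive orthant. Apply them to the first and second inequality of (3.3), respectively, and add. The triangle inequality yields

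$$\mu_k^Tw+r\sigma_k(w)\le\lambda\left(\mu_k^Tx+t\,\sigma_k(x)\right)+(1-\lambda)\left(\mu_k^T\bar x+\bar t\,\sigma_k(\bar x)\right)=b_k. \tag{3.4}$$

Thus $t_k(w)\ge r$.

The function $z\mapsto F(e^z)$ is concave on $[0,\infty)$, since its second derivative is $e^z(1-e^{2z})F'(e^z)$. Using this between $\log t$ and $\log\bar t$, and then AM–GM, we obtain

$$F(t_k(w))\ge F(r)\ge\lambda F(t)+(1-\lambda)F(\bar t)\ge F(t_k(x))^\lambda F(t_k(\bar x))^{1-\lambda}. \tag{3.5}$$

Multiplying over $k$ and using (3.1) gives $\mathbb P\{Aw\le b\}\ge\alpha_i^\lambda\alpha_i^{1-\lambda}=\alpha_i$. □

**Theorem 3.3** ([10, Theorem 3.14]). *Under Assumptions 2.1 and 3.1, the game of Section 2 has a Nash equilibrium at every $\alpha\in[F(1),1]^n$ for which the feasible sets are non-empty.*

**Proof.** The sets $T^i=\log S^i_{\alpha_i}$ are non-empty and compact, and they are convex by Lemma 3.2. The payoffs $v_i(y)=u_i(e^y)$ are continuous on their product. For $x^i,\bar x^i\in S^i_{\alpha_i}$ and $\lambda\in[0,1]$, we have

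$$\begin{aligned}u_i\left((x^i)^\lambda(\bar x^i)^{1-\lambda},x^{-i}\right)&\ge u_i\left(\lambda x^i+(1-\lambda)\bar x^i,x^{-i}\right)\\&\ge\lambda u_i(x^i,x^{-i})+(1-\lambda)u_i(\bar x^i,x^{-i}),\end{aligned}$$

first by AM–GM and monotonicity, then by concavity. This says that $v_i$ is concave in $y^i$. Theorem 2.2 gives an equilibrium $y^*$ of the game $(T^i,v_i)_{i\in I}$. Since the exponential maps $T^i$ onto $S^i_{\alpha_i}$, the profile $x^*=e^{y^*}$ is a Nash equilibrium of the original game. □

This completes the proof of the main theorem. The next two remarks and the example concern its hypotheses.

**Remark 3.4.** The proof of [10, Lemma 3.13] treats the entries of $\Sigma_k^{1/2}$ as non-negative, which condition 3 does not guarantee. For instance, take the $3\times3$ tridiagonal matrix with $2$ on the diagonal and $1$ beside it. Its positive definite square root has $(1,3)$ entry

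$$\tfrac14\left(\sqrt{2+\sqrt2}+\sqrt{2-\sqrt2}-2\sqrt2\right)<0.$$

Inequality (3.4) uses only the signs of the entries of $\Sigma_k$ and $\mu_k$, so the issue does not arise here.

**Remark 3.5.** The same proof allows a slightly lower probability level. To compare the two ends of (3.5), it suffices that $z\mapsto\log F(e^z)$ be concave. With $t=e^z$, its second derivative is $-tF'(t)h(t)/F(t)^2$, where

$$h(t)=(t^2-1)F(t)+tF'(t).$$

We have $h(0)<0<h(1)$ and $h'(t)=2tF(t)$. So $h$ has a unique positive zero $t_0<1$ and is positive beyond it. Hence Lemma 3.2 and Theorem 3.3 hold with $F(t_0)\approx0.80$ in place of $F(1)$.

The convexity of $\log X^i$ is not repeated in the statement of [10, Theorem 3.14]. The following example shows that this standing hypothesis cannot be dropped.

**Example 3.6.** Give each of two players the level $\alpha_i=0.85$, the strategy set

$$X^i=\{x\in\mathbb R^2\mid x_1+x_2=20,\ x_1\ge1,\ x_2\ge1\},$$

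and two constraints with

$$b_1=b_2=22,\quad \mu_1=(1,0)^T,\quad\mu_2=(0,1)^T,\quad\Sigma_1=\operatorname{diag}(10^{-4},1),\quad\Sigma_2=\operatorname{diag}(1,10^{-4}).$$

At $(19,1)$ and $(1,19)$, the probability (3.1) exceeds $F(2.9)F(1.1)>0.86$, so these points are feasible. At $(10,10)$, it is below $F(1.2)^2<0.79$, so this point is infeasible. Let $g(x)=(x^1_1-10)(x^2_1-10)$ and

$$u_1(x)=g(x)-9(x^1_1+x^1_2),\qquad u_2(x)=-g(x)-9(x^2_1+x^2_2).$$

Each payoff is affine and non-increasing in the player's own strategy. Thus every hypothesis of Theorem 3.3 other than condition 1 holds. On $X$, the payoffs equal $g-180$ and $-g-180$. At any feasible profile $g\ne0$, and either player can reverse the sign of $g$ by moving to a suitable endpoint. One of the two gains by doing so, and hence there is no Nash equilibrium.

At higher probability levels, Assumption 3.1 is unnecessary because the feasible sets themselves are convex. With $\|\cdot\|$ the Euclidean norm, put

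$$\tau_i=\max\left\{\sqrt3,\ 3\max_k\left\|(\Sigma^i_k)^{-1/2}\mu^i_k\right\|\right\}.$$

**Lemma 3.7.** *If $\alpha_i\ge F(\tau_i)$, then $S^i_{\alpha_i}$ is convex.*

This sharpens [3, Theorem 5.1], but the sharper constant is known; see [15, Theorem 6]. The Appendix follows the plan of [3] and proves the lemma by a calculation along a segment.

**Theorem 3.8.** *Under Assumption 2.1, the game of Section 2 has a Nash equilibrium whenever $\alpha_i\ge F(\tau_i)$ for all $i\in I$ and the feasible sets are non-empty.*

**Proof.** The sets $S^i_{\alpha_i}$ are compact by (3.1) and convex by Lemma 3.7, so Theorem 2.2 applies. □

If $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $\Sigma$, then

$$3\|\Sigma^{-1/2}\mu\|\le3\lambda_{\min}^{-1/2}\|\mu\|\le4\lambda_{\max}\lambda_{\min}^{-3/2}\|\mu\|.$$

Therefore Theorem 3.8 covers all the probability levels allowed in [10, Theorem 3.4].

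## Appendix. Proof of Lemma 3.7

**Proof.** Let $x,\bar x\in S^i_{\alpha_i}$, and put $w(\lambda)=\lambda x+(1-\lambda)\bar x\in X^i$ for $\lambda\in[0,1]$. Fix $k$. By (3.2), the convex inequality $\mu_k^Tw+\tau_i\sigma_k(w)\le b_k$ holds at both endpoints. Hence $t_k(w)\ge\tau_i$ along the whole segment.

Let $a=\Sigma_k^{-1/2}\mu_k$, and define the following functions of $\lambda$:

$$d=b_k-\mu_k^Tw>0,\qquad c=-d'/d,\qquad v=\Sigma_k^{1/2}w/d,\qquad q=\|v\|^2=t_k(w)^{-2}.$$

The choice of $\tau_i$ gives $q\le1/3$ and $\|a\|\|v\|\le1/3$. The functions $d$ and $d\,v$ are affine, and $d\,(1+a^Tv)=b_k$ is constant. Differentiating $d\,v$ twice and the last identity once, we get

$$v''=2cv',\qquad a^Tv'=c\,(1+a^Tv).$$

The second equation implies $\frac23|c|\le\|a\|\|v'\|$, and so $|c|\|v\|\le\frac12\|v'\|$. The first then gives

$$q''=2\|v'\|^2+4c\,v^Tv'\ge0.$$

The function $G(p)=F(p^{-1/2})$ has derivative $-\frac12t^3F'(t)$, where $t=p^{-1/2}$. Since $t^3F'(t)$ is positive and decreasing for $t\ge\sqrt3$, the function $G$ is decreasing and concave on $(0,1/3]$. Consequently $F(t_k(w))=G(q)$ is concave in $\lambda$. By AM–GM,

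$$F(t_k(w))\ge F(t_k(x))^\lambda F(t_k(\bar x))^{1-\lambda}.$$

Multiplying over $k$ shows that $w\in S^i_{\alpha_i}$. □
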